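# General iterative algorithms for nonexpansive mappings without fixed points: least displacement and strict convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping defined on a whole Banach space $E$, possibly without fixed points. We ask whether a minimizer of $\|Tx-x\|$ can be found by iteration. When $E$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, we give an explicit algorithm that converges strongly if and only if a minimizer exists. In that case its limit solves a variational inequality over the set of minimizers, and its residuals approach the minimal displacement vector at the optimal order $1/n$. Strict convexity cannot be replaced by uniform smoothness: for a certain uniformly smooth renorming of $\ell_2$, no Borel method, deterministic or randomized, converges even weakly to a minimizer whenever one exists.

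*2020 Mathematics Subject Classification.* 47H09, 47J25, 47H06, 46B20, 03E15.

*Key words and phrases.* Nonexpansive mapping, general iterative algorithm, minimal displacement, variational inequality, strict convexity, Borel set.

## 1. Introduction

Let $E$ be a real Banach space, let $J$ be its normalized duality mapping, and let $T:E\to E$ be nonexpansive, that is, $1$-Lipschitz. We write

$$\Delta x=Tx-x,\qquad \delta(T)=\inf_{x\in E}\|\Delta x\|,\qquad Min(T)=\{x\in E:\|\Delta x\|=\delta(T)\}.$$

The elements of $Min(T)$ are the *points of least displacement*. If the fixed point set $Fix(T)$ is nonempty, then $Min(T)=Fix(T)$.

Strongly convergent methods for finding fixed points go back to Browder [4] and Halpern [6] in Hilbert spaces, and to Reich [16] in uniformly smooth spaces. Following the viscosity method of Moudafi [11], Marino and Xu [10] studied the implicit and explicit algorithms

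$$x_t=t\gamma h(x_t)+(I-tA)Tx_t,\tag{1.1}$$

$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nA)Tx_n,\tag{1.2}$$

where $A$ is a strongly positive linear operator and $h$ is a contraction. In 2017, Jung [7] treated these algorithms in Banach spaces, under either of the following hypotheses.

- **(H1)** $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and its nonempty weakly compact convex sets have the fixed point property for nonexpansive mappings.
- **(H2)** $E$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

The conclusions of [7] are the same under both hypotheses. Moreover, by the recent preprint [12], which we do not use, the fixed point property in (H1) is automatic. Strict convexity thus appears to be only a convenience.

These convergence results require $Fix(T)\ne\emptyset$. In applications this says that the underlying problem is consistent, which often cannot be checked in advance. For an inconsistent problem, $Min(T)$ is the natural set of generalized solutions; see [2, 3] for its role in operator splitting.

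Most of the theory without fixed points concerns the minimal displacement *vector*. Pazy [15] obtained it as $\lim T^nx/n$ in Hilbert spaces. Banach space versions are due to Baillon, Bruck and Reich [1], Reich [17], and Kohlberg and Neyman [9]. For Hilbert spaces and $Min(T)\neq\emptyset$, Park and Ryu [14] showed that $1/n$ is the optimal order for approximating this vector, and that the residuals of Halpern's iteration attain this order up to a logarithmic factor. When $\delta(T)>0$, the iterates of these methods tend to infinity. For affine mappings of Hilbert spaces, convergence after subtraction of the exact drift is studied in [3].

In this paper we approximate the *points* of least displacement. For this problem (H1) and (H2) behave in opposite ways.

1. Under (H2), a corrected form of (1.2), with a Lipschitz viscosity term satisfying the usual smallness condition, converges strongly if and only if $Min(T)\ne\emptyset$. The limit then solves the variational inequality of [7] over $Min(T)$, and the residuals converge at the order $1/n$ (Theorem 3.3).
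2. There is a space satisfying (H1), uniformly smooth and as close to a Hilbert space as we wish, in which no Borel method finds a point of least displacement whenever one exists. In this space the displacement can also have a bounded minimizing sequence and no minimizer (Theorem 3.5).

We first determine the behavior of the uncorrected algorithms. Under (H2), the Kadec–Klee property and a condition on $h$ at infinity, it is governed by a variational inequality over the closure of the range of $\Delta$ (Theorem 3.1).

Estimating the drift by Picard iteration and subtracting the estimate in a Halpern iteration is an idea of Zurek and Chen [18], who obtained residual bounds for multichain Markov decision processes in this way. Our algorithm repeatedly restarts the estimator from the current iterate. The error of the estimate then improves from $O(1/n)$ to $o(1/n)$, which allows strong convergence together with the optimal residual order. We know of no earlier method with both properties for general nonexpansive mappings, even in Hilbert spaces.

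## 2. Preliminaries and lemmas

We refer to [5] for the geometric notions used here. If $E$ is smooth, then $J$ is single-valued, with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. If the norm is uniformly Gâteaux differentiable, then $J$ is norm-to-weak\* uniformly continuous on bounded sets. Every uniformly smooth space satisfies (H1).

The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We write **(H3)** for (H2) together with this property. It holds in every uniformly convex space with a uniformly Gâteaux differentiable norm.

Let $D$ be the closure of $\Delta(E)$. In a smooth space, nonexpansiveness gives, for $x,z\in E$ and $r>0$,

$$\langle\Delta x-\Delta z,J(x-z)\rangle\le0,\qquad \|x-z\|\le\|x-z-r(\Delta x-\Delta z)\|.\tag{2.1}$$

Under (H2), a nonempty closed convex set $C$ has a unique element $y$ of least norm. It is characterized by $y\in C$ and $\langle c-y,Jy\rangle\ge0$ for all $c\in C$.

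**Lemma 2.1** ([7, Theorem 3.3], with $A=I$, $\gamma=1$ and constant $h$). *Assume (H2). Let $S:E\to E$ be nonexpansive with $Fix(S)\neq\emptyset$, and let $u\in E$. As $t\to0$, the solution of $b_t=tu+(1-t)Sb_t$ converges strongly to the unique point $Qu\in Fix(S)$ such that*

$$\langle Qu-u,J(Qu-q)\rangle\le0,\qquad q\in Fix(S).$$

Adding the inequalities for two values of $u$ shows that $Q$ is nonexpansive.

The next two lemmas are essentially known; compare [3, 17]. We include their short proofs.

**Lemma 2.2.** *Let $E$ be strictly convex and let $Min(T)\ne\emptyset$. Then $\Delta$ takes a single value $v$ on $Min(T)$, and*

$$Min(T)=Fix(T-v),\qquad T^jz=z+jv\quad(z\in Min(T),\ j\ge0).$$

*Proof.* Take $z\in Min(T)$, and put $v=\Delta z$ and $x=z+v/2$. In the decomposition $\Delta x=(Tx-Tz)+v/2$, both summands have norm at most $\|v\|/2$, whereas $\|\Delta x\|\ge\|v\|$. By strict convexity the summands are equal. Hence $\Delta x=v$ and $x\in Min(T)$.

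Repeating the argument gives $\Delta(z+jv/2)=v$ for all $j$, and so $T^jz=z+jv$. Any two orbits of $T$ stay at bounded distance, so $v$ does not depend on $z$. ∎

**Lemma 2.3.** *If the norm of $E$ is uniformly Gâteaux differentiable, then $D$ is convex.*

*Proof.* Let $u$ be a convex combination of $\Delta z_1,\dots,\Delta z_N$. For $t>0$, let $a_t$ be the fixed point of the contraction $(T-u)/(1+t)$, and put $y_t=ta_t=\Delta a_t-u$. By (2.1),

$$\langle\Delta z-u-y_t,J(y_t-tz)\rangle\ge0,\qquad z\in E.$$

The choice $z=0$ shows that $\{y_t\}$ is bounded. By the uniform continuity of $J$,

$$\langle\Delta z_i-u,Jy_t\rangle\ge\|y_t\|^2-o(1)\qquad(t\to0).$$

The corresponding convex combination of the left sides is zero. Hence $y_t\to0$, and $u\in D$. ∎

**Lemma 2.4.** *Assume (H3). For $y\in E$ and $\varepsilon>0$ there is $\beta>0$ such that*

$$\|x\|\le\|y\|+\beta\ \text{ and }\ \langle x,Jy\rangle\ge\|y\|^2\quad\Longrightarrow\quad\|x-y\|\le\varepsilon.$$

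*Proof.* Suppose that $x_n$ satisfies the two conditions with $\beta=1/n$. Every weak cluster point $x$ of $\{x_n\}$ has $\|x\|\le\|y\|$ and $\langle x,Jy\rangle\ge\|y\|^2$, so $x=y$ by strict convexity. Thus $x_n\rightharpoonup y$ and $\|x_n\|\to\|y\|$, and therefore $x_n\to y$. ∎

We call $(y,v)$ a *normal pair* if

$$v\in D\qquad\text{and}\qquad\langle w-v,Jy\rangle\ge0\quad\text{for all }w\in D.$$

**Lemma 2.5.** *Assume (H3), and let $(y,v)$ be a normal pair.*

(a) *For every $\varepsilon>0$ there is a $C^1$ curve $\xi:[0,\infty)\to E$ such that $\|\xi'(s)-y\|\le\varepsilon$ and $\|\Delta\xi(s)-v\|\le\varepsilon$ for all $s$.*

(b) *If $(\tilde y,\tilde v)$ is another normal pair and $\rho>0$, then $\|y-\tilde y\|\le\|y-\tilde y-\rho(v-\tilde v)\|$.*

*Proof.* (a) Take $\beta$ from Lemma 2.4, and choose $z$ with $\|\Delta z-v\|\le\beta$. Since $\Delta$ is Lipschitz, the problem

$$\xi'=\Delta\xi-v+y,\qquad\xi(0)=z,$$

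has a global solution. By (2.1), $\|\xi(s+\tau)-\xi(s)\|$ is nonincreasing in $s$ for each $\tau>0$. Hence $\|\xi'(s)\|\le\|\xi'(0)\|\le\|y\|+\beta$. Normality gives $\langle\xi'(s),Jy\rangle\ge\|y\|^2$. Therefore $\|\Delta\xi(s)-v\|=\|\xi'(s)-y\|\le\varepsilon$.

(b) Choose curves $\xi$ and $\tilde\xi$ as in (a) for the two pairs. Apply the second inequality of (2.1) to $\xi(s)$ and $\tilde\xi(s)$ with $r=\rho s$, and divide by $s$. Let $s\to\infty$ and then $\varepsilon\to0$. ∎

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a compact subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. A *branch* of a tree is an infinite sequence all of whose finite initial segments belong to the tree.

**Lemma 2.6** ([8, Section 27.A]). *The set of trees that have a branch is not Borel.*

## 3. Main results

The algorithms of this section use the following data.

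- $T:E\to E$ is nonexpansive, and $E\neq\{0\}$.
- $A:E\to E$ is bounded and linear, and there are $\bar\gamma>0$ and $t_0\in(0,1]$ such that $\|I-tA\|\le1-t\bar\gamma$ for $0<t\le t_0$.
- $h:E\to E$ is $k$-Lipschitz, $\gamma>0$, and $\eta:=\bar\gamma-\gamma k>0$.
- $F:=A-\gamma h$.

The condition on $A$ covers the strongly positive operators of [7]. Indeed, if $\langle Ax,Jx\rangle\ge\mu\|x\|^2$ for all $x$, then

$$(1+t\mu)\|(I-tA)x\|\le\|(I+tA)(I-tA)x\|\le(1+t^2\|A\|^2)\|x\|,$$

so any positive $\bar\gamma<\mu$ is admissible when $t_0$ is small.

Since $\eta\le\bar\gamma\le\|A\|$, the mapping $F$ is Lipschitz with constant $L:=2\|A\|$. For $0<t\le t_0$ and $w\in E$, define

$$G_{t,w}(x)=t\gamma h(x)+(I-tA)(Tx-w).$$

This is a contraction with constant $1-\eta t$, and

$$G_{t,w}(x)-x=(I-tA)(\Delta x-w)-tFx.\tag{3.1}$$

We begin with the algorithms (1.1) and (1.2), which correspond to $w=0$.

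**Theorem 3.1.** *Assume (H3), and suppose that $h_\infty(x)=\lim_{s\to\infty}h(sx)/s$ exists for every $x$, as it does when $h$ is affine or has bounded range. For each $\theta\ge0$ there is a unique $y_\theta\in E$ such that $v_\theta:=(A+\theta I-\gamma h_\infty)y_\theta$ satisfies*

$$v_\theta\in D,\qquad\langle w-v_\theta,Jy_\theta\rangle\ge0\quad(w\in D).\tag{3.2}$$

*Moreover:*

(a) *The path (1.1) satisfies $tx_t\to y_0$ and $\Delta x_t\to v_0$ strongly as $t\to0$.*

(b) *If $\{\alpha_n\}\subset(0,t_0]$ decreases to $0$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to\theta$, then the sequence (1.2) satisfies $\alpha_nx_n\to y_\theta$ strongly.*

*Proof.* **Step 1. Existence and uniqueness.** Put $F_\infty=A-\gamma h_\infty$ and $\Phi=F_\infty+\theta I$. The mapping $h_\infty$ is $k$-Lipschitz. For small $\rho>0$, the mapping

$$I-\rho\Phi=(1-\rho\theta)\Big(I-\frac{\rho}{1-\rho\theta}A\Big)+\rho\gamma h_\infty$$

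is therefore a contraction with constant $1-\rho(\theta+\eta)$.

By Lemma 2.3, the set $u+\rho D$ has a unique element $\Pi u$ of least norm. The equality $y=\Pi u$ holds exactly when $(y,(y-u)/\rho)$ is a normal pair. Hence $\Pi$ is nonexpansive, by Lemma 2.5(b). The solutions of (3.2) are the fixed points of the contraction $\Pi\circ(I-\rho\Phi)$, so there is exactly one.

**Step 2. An approximate solution.** Fix $\varepsilon>0$. Let $\xi$ be the curve of Lemma 2.5(a) for $(y_\theta,v_\theta)$, and put $z_t=\xi(1/t)$. As $t\to0$,

$$\|tz_t-y_\theta\|\le\varepsilon+o(1),\qquad\|tFz_t-F_\infty y_\theta\|\le L\varepsilon+o(1).$$

The second estimate follows by comparing $tFz_t$ with $tF(y_\theta/t)$. Now (3.1) gives

$$\|G_{t,0}(z_t)-z_t-\theta y_\theta\|\le(1+L)\varepsilon+o(1).\tag{3.3}$$

**Step 3. Convergence.** For $\theta=0$, the contraction property and (3.3) give

$$\eta t\|x_t-z_t\|\le(1+L)\varepsilon+o(1).$$

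Since $\varepsilon$ is arbitrary, $tx_t\to y_0$. Then $(I-tA)\Delta x_t=tFx_t\to v_0$, which proves (a).

For (b), we have $\|z_{\alpha_{n+1}}-z_{\alpha_n}-\theta y_\theta\|\le\theta\varepsilon+o(1)$. Put $s_n=\alpha_n\|x_n-z_{\alpha_n}\|$. By (3.3) and $\alpha_{n+1}\le\alpha_n$,

$$s_{n+1}\le(1-\eta\alpha_n)s_n+\alpha_n\big((1+L+\theta)\varepsilon+o(1)\big).$$

Since $\alpha_n^{-1}=O(n)$, the series $\sum\alpha_n$ diverges. Hence $\limsup s_n\le(1+L+\theta)\varepsilon/\eta$, and (b) follows. ∎

If $\delta(T)>0$, then $v_\theta\ne0$ and so $y_\theta\neq0$. In the setting of Theorem 3.1, both algorithms then tend to infinity. In a Hilbert space, with $A$ self-adjoint and $h_\infty=0$, the vector $v_\theta$ minimizes $\langle(A+\theta I)^{-1}w,w\rangle$ over $w\in D$. Thus even the residuals of (1.1) need not approach the element of least norm.

We now correct the explicit algorithm. Fix an integer

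$$m_0\ge\max\Big\{\frac{8}{\eta t_0},\frac{16\|A\|}{\eta}\Big\}$$

and a starting point $x_{m_0}\in E$. For $m=m_0,2m_0,4m_0,\dots$ in turn, define

$$\begin{cases}
t_m=\dfrac{8}{\eta m},\qquad w_m=\dfrac{T^mx_m-x_m}{m},\\[3mm]
x_{n+1}=t_m\gamma h(x_n)+(I-t_mA)(Tx_n-w_m),\qquad m\le n<2m.
\end{cases}\tag{3.4}$$

The parameters $m_0$ and $t_m$ do not depend on $T$, and computing $x_n$ takes at most $3n$ evaluations of $T$. From now on $\{x_n\}$ denotes this sequence, and $m$ runs through $m_0,2m_0,4m_0,\dots$. The basic estimates need no assumption on the geometry of $E$.

**Proposition 3.2.** *Let $E$ be any Banach space. Suppose that $z,v\in E$ and $\varepsilon\ge0$ satisfy*

$$\|\Delta(T^jz)-v\|\le\varepsilon\qquad(j\ge0).\tag{3.5}$$

*Put $R=\max\{\|x_{m_0}-z\|,\,2\|Fz\|/\eta\}$. Then*

$$\|w_m-v\|\le\frac{2\|x_m-z\|}{m}+\varepsilon,\tag{3.6}$$

$$\|\Delta x_n-v\|\le144\,m_0\Big(\frac Rn+\varepsilon\Big)\qquad(n\ge m_0).\tag{3.7}$$

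*Proof.* By (3.5), $\|T^mz-z-mv\|\le m\varepsilon$. Since $T^m$ is nonexpansive, (3.6) follows. Write

$$e_n=\|x_n-z\|,\qquad r_n=\|\Delta x_n-v\|,\qquad\rho_m=R/m+\varepsilon.$$

Within the block $m\le n\le2m$, put $t=t_m$, $G=G_{t,w_m}$ and $\lambda=1-8/m$. Then $G$ is a contraction with constant $\lambda$. We also have $m_0\ge16$, $\lambda^m\le e^{-8}$ and $t\|A\|\le1/2$.

**Step 1. We show that $e_n\le m\rho_m$ for $m\le n\le2m$.** By (3.1) and (3.6),

$$e_{n+1}\le\lambda e_n+\|Gz-z\|\le\lambda e_n+(1-\lambda)\Big(\frac{e_m}4+\frac{m\varepsilon}4+\frac R2\Big)\qquad(m\le n<2m).$$

If $e_m\le R+m\varepsilon$, the last bracket is at most $R+m\varepsilon$, so the bound persists through the block. Since $e_{m_0}\le R$, the claim follows by induction over the blocks.

Consequently $\|w_m-v\|\le3\rho_m$ and $t\|Fx_n\|\le t\|Fz\|+tLe_n\le(4+m_0)\rho_m$. Hence

$$\|w_m-v\|+t\|Fx_n\|\le2m_0\rho_m\qquad(m\le n\le2m).\tag{3.8}$$

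**Step 2. We estimate the residuals.** By the contraction property, (3.1) and (3.8),

$$\|Gx_n-x_n\|\le\lambda^{n-m}\|Gx_m-x_m\|\le\lambda^{n-m}(r_m+2m_0\rho_m).$$

Since $\|(I-tA)^{-1}\|\le2$, another use of (3.1) and (3.8) gives

$$r_n\le\|w_m-v\|+2t\|Fx_n\|+2\|Gx_n-x_n\|\le2\lambda^{n-m}r_m+8m_0\rho_m.\tag{3.9}$$

We claim that $r_m\le32m_0\rho_m$ at the start of every block. This holds for $m=m_0$, because $r_{m_0}\le2R+\varepsilon$. If it holds for $m$, then (3.9) yields

$$r_{2m}\le r_m/4+8m_0\rho_m\le16m_0\rho_m\le32m_0\rho_{2m}.$$

Now (3.9) gives $r_n\le72m_0\rho_m$ throughout the block. Since $n\le2m$, (3.7) follows. ∎

**Theorem 3.3.** *Assume (H2), and let $\{x_n\}$ be generated by (3.4).*

(a) *The sequence converges strongly if and only if $Min(T)\ne\emptyset$. Its limit is then the unique $p\in Min(T)$ such that*

$$\langle(A-\gamma h)p,J(p-q)\rangle\le0,\qquad q\in Min(T).\tag{3.10}$$

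(b) *Suppose that $Min(T)\ne\emptyset$, and let $v$ be the value of $\Delta$ on $Min(T)$. Then $\|w_m-v\|=o(1/m)$, and for every $z\in Min(T)$,*

$$\|Tx_n-x_n-v\|\le\frac{144\,m_0}{n}\max\Big\{\|x_{m_0}-z\|,\frac{2\|Fz\|}{\eta}\Big\}\qquad(n\ge m_0).$$

(c) *Under (H3), the residuals $\Delta x_n$ converge strongly to the element of least norm of $D$, whether or not $Min(T)$ is empty. If $E$ is moreover uniformly convex and $Min(T)=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* In Steps 1–3 we assume that $Min(T)\ne\emptyset$. Put $S=T-v$. By Lemma 2.2, $Fix(S)=Min(T)$, and (3.5) holds with $\varepsilon=0$ for every $z\in Min(T)$. The residual estimate in (b) is therefore a case of (3.7).

**Step 1. We show that (3.10) has a unique solution.** Let $Q$ be given by Lemma 2.1. The mapping $I-t_0F$ is a contraction with constant $1-\eta t_0$. By the characterization of $Q$, the solutions of (3.10) are exactly the fixed points of $Q\circ(I-t_0F)$. Hence there is exactly one solution $p$. The same characterization shows that $Qu=p$ for $u=p-Fp$.

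**Step 2. We construct comparison points.** Let $b_t=tu+(1-t)Sb_t$. By Lemma 2.1, $b_t\to p$, and so $Sb_t-u\to Fp$. Since $\Delta b_t-v=Sb_t-b_t=t(Sb_t-u)$, identity (3.1) gives

$$G_{t,v}(b_t)-b_t=t\big[(I-tA)(Sb_t-u)-Fb_t\big]=o(t).$$

Put $e_n=\|x_n-p\|$. By (3.6) with $z=p$,

$$\|G_{t_m,w_m}(b_{t_m})-b_{t_m}\|\le\frac{2e_m}{m}+o\Big(\frac1m\Big).\tag{3.11}$$

**Step 3. We show that $x_n\to p$.** Let $\lambda=1-8/m$. The contraction property and (3.11) give, uniformly for $m\le n\le2m$,

$$\|x_n-b_{t_m}\|\le\lambda^{n-m}\|x_m-b_{t_m}\|+\frac{e_m}4+o(1).$$

Since $b_{t_m}\to p$, it follows that

$$e_n\le\Big(\lambda^{n-m}+\frac14\Big)e_m+o(1)\qquad(m\le n\le2m).\tag{3.12}$$

In particular $e_{2m}\le e_m/2+o(1)$, so $e_m\to0$. By (3.12) the whole sequence converges to $p$. By (3.6), $m\|w_m-v\|\le2e_m\to0$. This completes the proof of (b).

**Step 4. We prove the converse in (a).** Suppose that $x_n\to x$. Then $x_{m+1}-x_m\to0$ and $t_mFx_m\to0$, so (3.1) gives $w_m\to\Delta x$. For every $z\in E$ we have $\|T^mz-z\|\le m\|\Delta z\|$, and hence

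$$\|w_m\|\le\|\Delta z\|+2\|x_m-z\|/m.$$

In the limit, $\|\Delta x\|\le\|\Delta z\|$. Thus $x\in Min(T)$.

**Step 5. We prove (c).** By Lemma 2.3, $D$ has a unique element $v$ of least norm, and $\langle w,Jv\rangle\ge\|v\|^2$ for all $w\in D$. Given $\varepsilon>0$, take $\beta$ from Lemma 2.4 with $y=v$, and choose $z$ with $\|\Delta z\|\le\|v\|+\beta$.

Since $\|\Delta(T^jz)\|\le\|\Delta z\|$ for all $j$, Lemma 2.4 gives (3.5). By (3.7), $\limsup\|\Delta x_n-v\|\le144m_0\varepsilon$. Hence $\Delta x_n\to v$.

Finally, let $E$ be uniformly convex, and suppose that $\{x_n\}$ has a bounded subsequence. Then it has a weak cluster point $x$. In a uniformly convex space $I-T$ is demiclosed [5], so $\Delta x=v$. Thus $Min(T)\neq\emptyset$. ∎

**Corollary 3.4.** *Assume (H2). Let $B$ be an $m$-accretive operator in $E$ whose range has an element $b_*$ of least norm. Apply (3.4) to $T=(I+B)^{-1}$, and put $a_n=Tx_n$ and $b_n=x_n-Tx_n\in Ba_n$. Then $\{a_n\}$ converges strongly to a solution of $b_*\in Ba$, and $\|b_n-b_*\|=O(1/n)$.*

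*Proof.* The mapping $x\mapsto(Tx,x-Tx)$ takes $E$ onto the graph of $B$. Hence $Min(T)\neq\emptyset$ and $v=-b_*$, and Theorem 3.3 applies. ∎

We next show that (H2) cannot be replaced by (H1), even if the algorithm is changed. It suffices to consider the translates $T-u$ of a single mapping $T$.

Suppose that a method chooses its evaluation points and iterates as Borel functions of the values obtained so far and of a random seed $\omega\in[0,1]$. When it is applied to $T-u$, its $n$-th iterate is a Borel function $\varphi_n(u,\omega)$. For (3.4), this function is continuous in $u$ and independent of $\omega$.

**Theorem 3.5.** *For every $\varepsilon>0$ there are a uniformly smooth space $E$, which is $(1+\varepsilon)$-isomorphic to $\ell_2$, and a nonexpansive mapping $T:E\to E$ with the following properties.*

(a) *For some $u\in E$, the function $x\mapsto\|Tx-u-x\|$ has a bounded minimizing sequence but no minimizer.*

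(b) *The set $\mathcal A=\{u\in E:Min(T-u)\ne\emptyset\}$ is not Borel.*

(c) *For any Borel mappings $\varphi_n:E\times[0,1]\to E$ there is $u\in\mathcal A$ such that, for almost every $\omega$, the sequence $\{\varphi_n(u,\omega)\}$ does not converge weakly to a point of $Min(T-u)$.*

*Proof.* We arrange that one face of the unit ball is the positive part of a Hilbert ball. Having least displacement then amounts to a system of inequalities, and this system will encode the existence of a branch in a tree.

**Step 1. An order-preserving mapping.** Let $(\Omega,\mu)$ be the disjoint union of copies $\Omega_1,\Omega_2,\dots$ of $[0,1]$ with Lebesgue measure. Let $\Gamma$ be the countable set of triples $j=(l,n,U)$, where $l,n\ge1$ and $U\subset\Omega_l$ is a finite union of intervals with rational endpoints. We denote the entries of $j$ by $l_j,n_j,U_j$. Choose $\kappa_j>0$ with $\sum_j\kappa_j\le1/4$.

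Let $H=L_2(\Omega)\oplus_2\ell_2(\Gamma)$, with norm $|\cdot|$ and positive cone $H_+$. Put

$$\chi(s)=\min\{1,\max\{0,2s-1\}\}.$$

For $(b,q)\in H$, define

$$V(b,q)=\Big(\sum_j\kappa_j1_{U_j}\big(1-\chi(b-q_j)\big),\ \Big(\kappa_j\int_{U_j}\chi(b-q_j)\,d\mu\Big)_{j\in\Gamma}\Big),$$

and let $S=I+V$. We claim that for all $x,x'\in H$ there is a linear operator $P$ on $H$ such that

$$Sx-Sx'=P(x-x'),\qquad\|P\|\le1,\qquad P(H_+)\subset H_+.\tag{3.13}$$

Write $x=(b,q)$ and $x'=(b',q')$. Since $\chi$ is nondecreasing and $2$-Lipschitz, there are measurable functions $0\le a_j\le2$ with

$$\chi(b-q_j)-\chi(b'-q_j')=a_j\big((b-b')-(q_j-q_j')\big).$$

The identity in (3.13) holds for

$$P(f,g)=\Big(f-\sum_j\kappa_j1_{U_j}a_j(f-g_j),\ \Big(g_j+\kappa_j\int_{U_j}a_j(f-g_j)\,d\mu\Big)_j\Big).$$

Because $2\sum_j\kappa_j<1$, all the coefficients of $f$ and of the $g_j$ are nonnegative. Hence $P(H_+)\subset H_+$.

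The operator $I-P$ is symmetric, and its quadratic form satisfies

$$0\le\sum_j\kappa_j\int_{U_j}a_j(f-g_j)^2\,d\mu\le4\sum_j\kappa_j\,|(f,g)|^2\le|(f,g)|^2.$$

Hence $\|P\|\le1$, and (3.13) is proved.

**Step 2. The space and the mapping.** Let $E=\mathbb R\oplus H$. We use $|\cdot|$ also for its Hilbert norm, and $\mathbb B_2$ for the corresponding unit ball. Put

$$K=\{x\in H_+:|x|\le1\},\qquad W=\operatorname{conv}\big((\{1\}\times K)\cup(\{-1\}\times(-K))\big).$$

The set $W$ is symmetric, convex and weakly compact. Fix $M\ge\sqrt2/\varepsilon$, and give $E$ the norm whose unit ball is $\mathbb B=W+M\mathbb B_2$. Since $M\mathbb B_2\subset\mathbb B\subset(M+\sqrt2)\mathbb B_2$, the space $E$ is $(1+\varepsilon)$-isomorphic to $\ell_2$.

The dual norm is $\|\phi\|_*=\sup_W\phi+M|\phi|$, the sum of a continuous seminorm and a Hilbert norm. Suppose that $\|\phi_n\|_*=\|\psi_n\|_*=1$ and $\|\phi_n+\psi_n\|_*\to2$. Then $|\phi_n|+|\psi_n|-|\phi_n+\psi_n|\to0$, so $\phi_n/|\phi_n|-\psi_n/|\psi_n|\to0$. Normalizing in $\|\cdot\|_*$ gives $\phi_n-\psi_n\to0$. Thus $E^*$ is uniformly convex, and $E$ is uniformly smooth.

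The maximum of the first coordinate on $\mathbb B$ is $1+M$, and it is attained exactly on $\{1+M\}\times K$. Therefore

$$\|(1+M,x)\|\ge1,\quad\text{with equality if and only if }x\in K.\tag{3.14}$$

Define $T(s,x)=(s+1+M,\,Sx)$. For $P$ as in (3.13), the operator $(s,x)\mapsto(s,Px)$ maps each of $W$ and $\mathbb B_2$ into itself. It therefore maps $\mathbb B$ into itself, and (3.13) shows that $T$ is nonexpansive.

**Step 3. Translates associated with trees.** In each $\Omega_l$ choose independent events $B^l_\tau$, indexed by the nonempty finite sequences $\tau$ of natural numbers, such that $\mu(B^l_\tau)=2^{-l-|\tau|}$. Here $|\tau|$ is the length of $\tau$. For a finite or infinite sequence $\sigma$, let $C^l_\sigma$ be the union of the sets $B_\tau^l$ over the nonempty finite initial segments $\tau$ of $\sigma$. Then $\mu(C^l_\sigma)\le2^{-l}$, so

$$b_\sigma=\sum_l1_{C^l_\sigma}$$

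lies in the unit ball of $L_2(\Omega)$. Also $\chi(b_\sigma)=b_\sigma$.

Let $\mathcal X$ be the set of trees that contain sequences of every length. For $\mathcal T\in\mathcal X$ and $j=(l,n,U)$, put

$$c_j(\mathcal T)=\inf\{\mu(U\cap C^l_\sigma):\sigma\in\mathcal T,\ |\sigma|=n\},$$

and let

$$u(\mathcal T)=\big(0,\,0,\,(\kappa_jc_j(\mathcal T))_j\big)\in E.$$

Each $c_j$ is upper semicontinuous on $\mathcal X$, so $\mathcal T\mapsto u(\mathcal T)$ is Borel.

The displacement of $T-u(\mathcal T)$ at $(s,b,q)$ has the form $(1+M,x)$. Both components of $x$ have norm at most $1/4$, and its $L_2$ component is nonnegative. By (3.14), this displacement has norm at least $1$, with equality if and only if

$$\int_{U_j}\chi(b-q_j)\,d\mu\ge c_j(\mathcal T)\qquad\text{for all }j\in\Gamma.\tag{3.15}$$

Take $\sigma\in\mathcal T$ of length $N$. The pair $(b_\sigma,0)$ satisfies all the inequalities (3.15) with $n_j\le N$. The corresponding $x$ is therefore within $\sum_{n_j>N}\kappa_j$ of $K$, and this sum tends to $0$ as $N\to\infty$. Hence $\delta(T-u(\mathcal T))=1$, and there is a bounded minimizing sequence.

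**Step 4. We show that $u(\mathcal T)\in\mathcal A$ if and only if $\mathcal T$ has a branch.** If $\sigma$ is a branch, then $(b_\sigma,0)$ satisfies (3.15), so $u(\mathcal T)\in\mathcal A$.

Conversely, let $(b,q)\in H$ satisfy (3.15). Since $b\in L_2(\Omega)$ and $q\in\ell_2(\Gamma)$, we can fix $l$ so large that $|q_j|\le1/4$ whenever $l_j=l$, and that

$$Z=\Omega_l\cap\{b\le1/4\}$$

has positive measure. For $j=(l,n,U)$, the function $\chi(b-q_j)$ vanishes on $Z$. Thus (3.15) gives $c_j(\mathcal T)\le\mu(U\setminus Z)$, and hence

$$\inf\{\mu(Z\cap C^l_\sigma):\sigma\in\mathcal T,\ |\sigma|=n\}\le\mu(U\setminus Z)+\mu(Z\setminus U).$$

The admissible sets $U$ approximate $Z$ in measure. Therefore

$$\inf\{\mu(Z\cap C^l_\sigma):\sigma\in\mathcal T,\ |\sigma|=n\}=0\qquad(n\ge1).\tag{3.16}$$

For fixed $i\ge1$, the functions $1_{B^l_\tau}-2^{-l-i}$ with $|\tau|=i$ are orthogonal in $L_2(\Omega_l)$ and have equal norms. By Bessel's inequality, the numbers $\mu(Z\cap B^l_\tau)$ tend to $2^{-l-i}\mu(Z)>0$ along any enumeration of these $\tau$. Consequently the set

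$$N_i=\{\tau:|\tau|=i,\ \mu(Z\cap B^l_\tau)=0\}$$

is finite, and there is $\beta_i>0$ such that $\mu(Z\cap B^l_\tau)\ge\beta_i$ for every other $\tau$ of length $i$.

By (3.16), for each $n$ there is $\sigma\in\mathcal T$ of length $n$ with $\mu(Z\cap C^l_\sigma)<\min_{i\le n}\beta_i$. For every $i\le n$, its initial segment of length $i$ belongs to $N_i$. The sequences in $\mathcal T$ with this last property thus form an infinite tree with finite levels. By König's lemma, $\mathcal T$ has a branch.

**Step 5. Conclusion.** The tree $\mathcal T_0$ of strictly decreasing finite sequences belongs to $\mathcal X$ and has no branch. Steps 3 and 4 give (a) with $u=u(\mathcal T_0)$.

For an arbitrary tree $\mathcal T$, the union $\mathcal T\cup\mathcal T_0$ belongs to $\mathcal X$, and it has a branch if and only if $\mathcal T$ has one. So the preimage of $\mathcal A$ under the Borel mapping $\mathcal T\mapsto u(\mathcal T\cup\mathcal T_0)$ is the set of trees with a branch. Lemma 2.6 gives (b).

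For (c), let $\Sigma$ be the set of pairs $(u,\omega)$ for which $\{\varphi_n(u,\omega)\}$ converges weakly to a point of $Min(T-u)$. We check that $\Sigma$ is Borel. Weak convergence in $E$ means boundedness together with convergence of each coordinate in a fixed orthonormal basis of the underlying Hilbert space. Hence the set on which $\{\varphi_n\}$ converges weakly is Borel, and the limit is a Borel function on it. The relation $x\in Min(T-u)$ is closed, because $u\mapsto\delta(T-u)$ is $1$-Lipschitz. Thus $\Sigma$ is Borel.

By Fubini's theorem, the set of those $u$ whose section $\Sigma_u$ has positive measure is Borel. It is contained in $\mathcal A$, and by (b) it differs from $\mathcal A$. This proves (c). ∎

**Remark 3.6.** Take $A=I$, $\gamma=1$, $h\equiv x_{m_0}$ and $m_0=16$. Theorem 3.3(b) then gives

$$\|\Delta x_n-v\|\le C\,\operatorname{dist}(x_{m_0},Min(T))/n$$

with an absolute constant $C$, in every space satisfying (H2). For deterministic methods using $O(n)$ evaluations, this worst-case order cannot be improved, even for mappings of Hilbert spaces that have fixed points [13].

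**Remark 3.7.** In [7], the mapping $h$ is allowed to be continuous, bounded and strongly pseudocontractive. We have assumed a Lipschitz bound, which the proof of [7, Theorem 3.4] also uses. Some such restriction is needed for (1.2). For $E=\mathbb R$, $T=-I$, $A=I$, $\gamma=1$ and $h=-2I$, that algorithm reads $x_{n+1}=-(1+\alpha_n)x_n$, and it diverges from every nonzero starting point.

**Remark 3.8.** Our positive results apply to mappings of a closed subspace, the setting of [7], by taking that subspace as $E$. They do not cover arbitrary closed convex domains, which $T-w_m$ need not preserve. Theorem 3.5 concerns particular spaces and does not assert that the problem is unsolvable in every space that fails to be strictly convex.
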